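# Exponential Learning with a Vanishing Discount for Nonconvex Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaujal and Mertikopoulos proved that discounted exponential learning converges almost surely to an approximate solution of a convex stochastic semidefinite program. We show that a slowly vanishing discount removes the approximation error and extends the result beyond convexity. Under their noise and step-size assumptions, the last iterate converges almost surely to the set of exact stationary points of every smooth tame objective, including every real-analytic one. The stationarity gap is of the order of the current discount, and a single schedule gives the rate $O(n^{-1/15})$ for all these objectives. For convex objectives, the iterates converge to the solution of maximum entropy. With nondegenerate noise and a slower discount, all limit points are also second-order stationary. A counterexample shows that infinite differentiability cannot replace tameness.

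## 1. Introduction

Many design problems in signal processing amount to choosing positive-semidefinite matrices of fixed trace from noisy gradient measurements. Matrix exponential learning does this by accumulating gradients in a score matrix and playing its normalized exponential. Gaujal and Mertikopoulos [12] studied a version in which scores are discounted at a fixed rate $\tau>0$. Their main theorem assumes a smooth convex objective, bounded unbiased gradient estimates, and nonincreasing step-sizes with $\sum\gamma_n^2<\sum\gamma_n=\infty$. It gives almost sure convergence to the minimizer of an entropic perturbation of the objective. The limit is therefore biased, and nonconvex problems, such as sum-rate maximization under interference, are excluded.

Later work removed the bias by dropping the discount, under variational stability [17] or variational coherence [21]. Both conditions are weakened forms of convexity. Without such a condition, exponential learning may stall near a boundary point that is not stationary. The Bregman residuals bounded in nonconvex analyses of stochastic mirror descent [11] can be small near such points [5]. Anagnostides, Panageas, Patris and Sandholm showed that undiscounted regularized learning can be exponentially slow in potential games [1] and can fail to converge in constrained optimization [2]. Positive results cover a fixed discount in finite potential games, again with a bias [7], and the deterministic entropic method for linearly constrained vector problems [6]. We know of no earlier last-iterate guarantee of exact stationarity for stochastic matrix exponential learning on general nonconvex polynomials.

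We obtain such a guarantee by letting the discount $\tau_n$ decrease to zero. For every step-size sequence allowed in [12], one explicit discount schedule gives a stationarity gap of $O(\tau_n)$, almost surely, for all smooth objectives that are convex or tame (Theorem 3.1 and Corollary 3.2). We assume nothing about ranks, strict complementarity or isolation of solutions, and the rate involves no Łojasiewicz exponent. We then prove avoidance of strict saddle points of any rank (Theorem 3.6), and show that smoothness alone is insufficient (Proposition 3.7).

The main idea is that the nearly critical values of the perturbed objective lie close to finitely many Lipschitz functions of $\tau$, and that the energy of the algorithm must eventually follow one of them. Several ingredients are borrowed:

- The energy is modeled on the merit functions of normal map methods [19].
- Following points of least gradient across level sets is the talweg technique [16, 4].
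- The saddle point argument adapts the comparison of nearby trajectories in [14]; see [18] for the classical autonomous theory.
- In the convex case, selection of a solution by vanishing regularization is a known principle [3, 15].

Stationarity results are already available for Euclidean projected and proximal methods [8, 19], with better complexity exponents for averaged criteria [13, 19]. Our subject is the exponential scheme, whose geometry degenerates at the boundary.

Section 2 sets up the problem, Section 3 contains the results and proofs, and Section 4 gives applications.

## 2. Problem Formulation and Preliminaries

### 2.1. The problem

Let $\mathcal X$ be the set of tuples $X=(X^{(1)},\dots,X^{(K)})$ of Hermitian positive-semidefinite matrices with unit trace and sizes $M_1,\dots,M_K$. The main theorem of [12] has $K=1$. We consider

$$\text{minimize } F(X)=\mathbb E[f(X;\omega)]\quad\text{subject to } X\in\mathcal X.\tag{SSP}$$

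We use the Frobenius inner product and norm, so $\operatorname{diam}\mathcal X\le\sqrt{2K}$. All gradients, gradient estimates and scores are projected onto the space $\mathcal T$ of traceless Hermitian tuples. This does not change the matrices played by the algorithm.

Write $V=\nabla F$ and

$$\operatorname{Gap}(X)=\max_{P\in\mathcal X}\langle V(X),X-P\rangle .$$

A point is *stationary* if its gap is zero. For convex $F$, the stationary points are the solutions of (SSP).

The following assumption holds throughout. Here $(\mathcal F_n)$ is a filtration to which the iterates $X_n$ are adapted.

**Assumption 1.** The function $F$ is $C^3$ near $\mathcal X$. The gradient estimates $\hat V_n$ are uniformly bounded and $\mathcal F_{n+1}$-measurable, and $\xi_n=\hat V_n-V(X_n)$ satisfies $\mathbb E[\xi_n\mid\mathcal F_n]=0$.

Fix $L\ge1$ bounding the operator norm of $\nabla^2F$ on $\mathcal X$.

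### 2.2. Tame objectives

We call $F$ *tame* if its restriction to $\mathcal X$ is definable in an o-minimal expansion of the real exponential field. The structure $\mathbb R_{\mathrm{an,exp}}$ shows that this includes all semialgebraic functions and all functions that are real-analytic near $\mathcal X$. Derivatives and partial minima of definable functions are definable. We also use three standard facts [9, 10].

- **Monotonicity.** A definable function on $(0,\tau_0)$ is $C^1$, monotone and of constant sign near $0$.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** Consider finitely many definable functions on a bounded definable set $\mathcal D\subset\mathbb R^2$. For small $\tau_0$, the part of $\mathcal D$ above $(0,\tau_0)$ is a finite union of graphs of continuous definable functions on $(0,\tau_0)$ and of open bands between two such graphs. On each band, the given functions are $C^1$ and their partial derivatives have constant signs.

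### 2.3. The entropy and the exponential map

Set $H=\sum_k\log M_k$ and

$$h(X)=H+\sum_k\operatorname{tr}\big[X^{(k)}\log X^{(k)}\big]\in[0,H],\qquad Q(Y)^{(k)}=\frac{\exp Y^{(k)}}{\operatorname{tr}\exp Y^{(k)}} .$$

The map $Q$ is a diffeomorphism from $\mathcal T$ onto the relative interior $\mathcal X^\circ$, with inverse $\nabla h$.

**Lemma 2.1.** *The function $h$ is $1$-strongly convex. The Jacobian $J(Y)=DQ(Y)=[\nabla^2h(Q(Y))]^{-1}$ satisfies $0\prec J\preceq I$ and is globally Lipschitz.*

*Proof.* The function $x\log x-x^2/2$ is convex on $[0,1]$, so its trace function is convex. This gives $\nabla^2h\succeq I$.

By Duhamel's formula, the $j$-th derivative of $\operatorname{tr}e^Y$ in directions $E_1,\dots,E_j$ is an average of terms $\operatorname{tr}(E_1e^{s_1Y}\cdots E_je^{s_jY})$, with the directions permuted, $s_i\ge0$ and $\sum s_i=1$. Hölder's inequality bounds each term by $\operatorname{tr}(e^Y)\prod\|E_i\|$. Hence the third derivative of $\log\operatorname{tr}e^Y$ has norm at most $6$. The gradient of this function is the corresponding block of $Q$. ∎

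## 3. Algorithm and Results

### 3.1. Convergence to exact stationary points

We study the recursion of [12] with a variable discount:

$$Y_{n+1}=Y_n-\gamma_n(\hat V_n+\tau_nY_n),\qquad X_n=Q(Y_n).\tag{DXL}$$

The initial score is bounded, and $\gamma_n,\tau_n\in(0,1]$ are deterministic and nonincreasing. For vanishing sequences the bound $1$ is harmless, since finitely many steps can be discarded.

Put $F_\tau=F+\tau h$ and

$$G_\tau(Y)=V(Q(Y))+\tau Y=\nabla F_\tau(Q(Y)),\qquad G_n=G_{\tau_n}(Y_n).$$

Convexity of $h$ gives $\langle Y_n,P-X_n\rangle\le H$ for all $P\in\mathcal X$. Therefore

$$\operatorname{Gap}(X_n)\le\sqrt{2K}\,\|G_n\|+H\tau_n.\tag{3.1}$$

We require that $\tau_n\to0$ and that, for some integer $r\ge1$,

$$\gamma_n=O(\tau_n^{4r+4}),\qquad \tau_n-\tau_{n+1}=O(\gamma_n\tau_n^{4r+4}),\qquad \gamma_n\log n=O(\tau_n^{2r+1}).\tag{H}$$

**Theorem 3.1.** *Let $F$ be convex or tame, and assume (H). Almost surely, the following hold.*

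1. *$\|G_n\|=O(\tau_n^r)$ and $\operatorname{Gap}(X_n)=O(\tau_n)$.*
2. *The values $F(X_n)$ converge to a limit $F_\infty$, with $|F(X_n)-F_\infty|=O(\tau_n)$.*
3. *The limit points of $(X_n)$ form a connected set of stationary points. If one of them is an isolated stationary point, $X_n$ converges to it.*
4. *If $F$ is convex, $X_n$ converges to the unique minimizer of $h$ over the solution set of (SSP).*

**Corollary 3.2.** *Let $F$ be convex or tame, and let $\sum\gamma_n^2<\sum\gamma_n=\infty$. Then Theorem 3.1 applies with $r=1$ and*

$$\tau_n=\Big(1+\sum_{j<n}\gamma_j\Big)^{-1/8}.$$

*Proof.* Monotonicity gives $\gamma_n\tau_n^{-8}\le\gamma_1+\sum_j\gamma_j^2$ and $\gamma_n=O(n^{-1/2})$. Hence $\gamma_n\log n=O(\gamma_n^{3/8})=O(\tau_n^3)$. Finally, $\tau_n-\tau_{n+1}\le\gamma_n\tau_n^9/8$. ∎

*Remark 3.1.* For $\gamma_n=n^{-a}$ and $\tau_n=n^{-b}$ with $b>0$, condition (H) reads

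$$(4r+4)b\le a\le1-(4r+3)b.$$

Square summability is thus not required. Taking $a=8/15$ and $b=1/15$ gives $\operatorname{Gap}(X_n)=O(n^{-1/15})$ almost surely.

*Remark 3.2.* For a given schedule, the order $\tau_n$ is sharp. Take $F=\frac12\|X-P\|^2$ with $P\in\mathcal X^\circ$ and $\nabla h(P)\ne0$. The minimizer $X^*_\tau$ of $F_\tau$ satisfies $X_\tau^*-P=-\tau\nabla h(X_\tau^*)$, and (3.6) below gives $\|X_n-X^*_{\tau_n}\|=O(\tau_n^{3/2})$. Since $P$ is interior, $\operatorname{Gap}(X_n)$ has exact order $\tau_n$.

The proof has three parts. We construct an energy whose dissipation controls $G_n$ up to the boundary, we locate the nearly critical values of $F_\tau$, and we show that the energy follows one branch of these values.

Let $B\ge1$ bound $\|\hat V_n\|$, $\|V\|$ and $\|Y_1\|$. By induction, $\tau_n\|Y_n\|\le B$ and $\tau_n\|Y_{n+1}\|\le B$. Thus $G_n$, $\xi_n$ and $(Y_{n+1}-Y_n)/\gamma_n$ all have norm at most $2B$. For $0<\kappa\le L^{-2}$, define

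$$\mathcal E^\kappa(\tau,Y)=F_\tau(Q(Y))+\frac{\kappa\tau}2\|G_\tau(Y)\|^2,\qquad \mathcal E_n^\kappa=\mathcal E^\kappa(\tau_n,Y_n).$$

Write $J_n=J(Y_n)$ and $A_n=\nabla^2F(X_n)$. The letter $C$ denotes deterministic constants that may change from line to line.

**Lemma 3.3.** *Let $d_n=\|J_nG_n\|^2+\kappa\tau_n^2\|G_n\|^2$. There are $\mathcal F_n$-measurable $Z_n$ with $\|Z_n\|^2\le5d_n$ such that*

$$\mathcal E^\kappa_{n+1}\le\mathcal E^\kappa_n-\tfrac12\gamma_nd_n-\gamma_n\langle Z_n,\xi_n\rangle+C(\gamma_n^2+\tau_n-\tau_{n+1}).$$

*Proof.* With $A=\nabla^2F(Q(Y))$, the Jacobian of $G=G_\tau$ is $AJ+\tau I$. Hence

$$Z:=\nabla_Y\mathcal E^\kappa=JG+\kappa\tau(JA+\tau I)G .$$

On the ball $\tau\|Y\|\le B$, the maps $J$, $A$ and $G$ are bounded and Lipschitz, uniformly in $\tau\le1$. So $Z$ is uniformly Lipschitz there.

Since $J\succeq J^2$ and $\kappa L\le\sqrt\kappa$, we have

$$\langle Z,G\rangle\ge\|JG\|^2-\sqrt\kappa\,\tau\|G\|\|JG\|+\kappa\tau^2\|G\|^2,\qquad \|Z\|\le\|JG\|+2\sqrt\kappa\,\tau\|G\|.$$

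At $(\tau_n,Y_n)$ these give $\langle Z_n,G_n\rangle\ge d_n/2$ and $\|Z_n\|^2\le5d_n$.

Apply Taylor's formula at fixed $\tau_n$ to the increment $-\gamma_n(G_n+\xi_n)$. The remainder is at most $C\gamma_n^2$. Then lower $\tau_n$ to $\tau_{n+1}$, using $|\partial_\tau\mathcal E^\kappa|\le H+4B^2$ whenever $\tau\|Y\|\le B$. ∎

Half of the dissipation suffices to absorb the noise.

**Lemma 3.4.** *Almost surely, for all large $m$ and all $n\ge m$,*

$$\mathcal E^\kappa_n+\frac\kappa4\sum_{j=m}^{n-1}\gamma_j\tau_j^2\|G_j\|^2\le\mathcal E^\kappa_m+80B^2\gamma_m\log m+C\sum_{j=m}^{n-1}(\gamma_j^2+\tau_j-\tau_{j+1}).$$

*Proof.* Let

$$S_{m,n}=-\sum_{j=m}^{n-1}\gamma_j\big(\langle Z_j,\xi_j\rangle+d_j/4\big),\qquad \lambda=\frac1{40B^2\gamma_m}.$$

For $j\ge m$, Hoeffding's lemma gives

$$\mathbb E\big[e^{-\lambda\gamma_j\langle Z_j,\xi_j\rangle}\mid\mathcal F_j\big]\le e^{10B^2\lambda^2\gamma_j^2d_j}\le e^{\lambda\gamma_jd_j/4}.$$

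So $e^{\lambda S_{m,n}}$ is a nonnegative supermartingale in $n$, starting at $1$. Its maximal inequality yields

$$\mathbb P\Big(\sup_{n\geq m}S_{m,n}\ge80B^2\gamma_m\log m\Big)\le m^{-2}.$$

Apply the Borel–Cantelli lemma and sum the inequalities of Lemma 3.3. ∎

The next result is the only place where tameness is used.

**Proposition 3.5.** *Let $F$ be convex or tame. There are $\tau_0,C_0>0$ and finitely many Lipschitz functions $c_i:(0,\tau_0)\to\mathbb R$ such that, for $X\in\mathcal X^\circ$,*

$$\|\nabla F_\tau(X)\|\le\tau<\tau_0\quad\Longrightarrow\quad\min_i|F_\tau(X)-c_i(\tau)|\le C_0\|\nabla F_\tau(X)\|.\tag{3.2}$$

*For every integer $p$, each ratio $(c_i-c_j)/\tau^p$ has a limit in $[-\infty,\infty]$ as $\tau\to0$. If $F$ is convex, the single function $c_1(\tau)=\min F_\tau$ suffices.*

*Proof.* In the convex case, $\min F_\tau$ is $H$-Lipschitz in $\tau$, and the gradient inequality gives (3.2) with $C_0=\sqrt{2K}$.

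Let $F$ be tame. Eigenvalues are semialgebraic, so $h$ is definable. The set

$$\Sigma_\tau=\{X\in\mathcal X^\circ:\|\nabla F_\tau(X)\|\le\tau\}$$

is compact, being the image under $Q$ of a closed subset of $\{\|Y\|\le1+B/\tau\}$. On the bounded definable set $\mathcal D=\{(\tau,v):0<\tau<1,\ v\in F_\tau(\Sigma_\tau)\}$, put

$$\varphi(\tau,v)=\min\{\|\nabla F_\tau(X)\|:X\in\Sigma_\tau,\ F_\tau(X)=v\},$$

and choose a minimizer $P(\tau,v)$ definably.

Apply cell decomposition to $\varphi$ and to the coordinates of $P$ in an orthonormal basis. Let the $c_i$ be the functions whose graphs are cells of $\mathcal D$ or bound its bands. The fibers of $\mathcal D$ are compact, so all these graphs lie in $\mathcal D$.

It suffices to check (3.2) when $(\tau,v)=(\tau,F_\tau(X))$ lies in a band $c_i(\tau)<v<c_j(\tau)$. In this band, the curve $P(\tau,\cdot)$ has monotone coordinates, so its length is at most $C_0=\sqrt{2K}\dim\mathcal T$. Differentiating $F_\tau(P(\tau,v))=v$ gives

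$$1\le\varphi\,\|\partial_vP\|.$$

If $\partial_v\varphi\ge0$, integration from $c_i(\tau)$ to $v$ gives $v-c_i(\tau)\le C_0\varphi(\tau,v)$. Otherwise, integration from $v$ to $c_j(\tau)$ gives $c_j(\tau)-v\le C_0\varphi(\tau,v)$. This proves (3.2).

For the Lipschitz property, let $P_i(\tau)=P(\tau,c_i(\tau))\in\Sigma_\tau$. Near $0$, each coordinate $q$ of $P_i$ is $C^1$, with $q'$ monotone and of constant sign. On one of the intervals $[\tau/2,\tau]$ and $[\tau,3\tau/2]$ we have $|q'|\ge|q'(\tau)|$. Thus $\tau|q'(\tau)|\le2\operatorname{diam}\mathcal X$, and

$$|c_i'(\tau)|=\big|h(P_i)+\langle\nabla F_\tau(P_i),P_i'\rangle\big|\le H+\tau\|P_i'(\tau)\|\le C$$

after shrinking $\tau_0$. The ratios have limits by the monotonicity theorem. ∎

*Proof of Theorem 3.1.* Let $p=2r+1$. We use the two values $\kappa\in\{L^{-2},L^{-2}/2\}$ and set

$$u_n^i=\mathcal E_n^\kappa-c_i(\tau_n).$$

These sequences are bounded. By (H), $\gamma_j^2+\tau_j-\tau_{j+1}=O(\gamma_j\tau_j^{2p+2})$. Lemma 3.4 and the Lipschitz property therefore give constants $R,C_1$ such that, almost surely, for all large $m$, all $n\ge m$, all $i$ and both $\kappa$,

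$$u_n^i+(C_0+2)(\tau_m-\tau_n)+\frac\kappa8\sum_{j=m}^{n-1}\gamma_j\tau_j^2\big(2\|G_j\|^2-R^2\tau_j^{2p}\big)\le u_m^i+C_1\tau_m^p.\tag{3.3}$$

Fix such a realization. Call $j$ *good* if $\|G_j\|\le R\tau_j^p$. At any other index, the summand in (3.3) is at least $\gamma_j\tau_j^2\|G_j\|^2$.

**Step 1: there are infinitely many good indices.** Suppose not. Then (3.3) gives $\sum\gamma_j\tau_j^2\|G_j\|^2<\infty$. It also gives $\limsup_n u_n^i\le u_m^i+C_1\tau_m^p$ for large $m$, so each $u_n^i$ has a limit $u_\infty^i$. Letting $n\to\infty$ in (3.3), we get $u_m^i\ge u_\infty^i+(C_0+1)\tau_m$ for large $m$. Whether or not the limits vanish, it follows that

$$\min_i|u_m^i|\ge(C_0+1)\tau_m\quad\text{for all large }m.\tag{3.4}$$

On the other hand, (H) gives $1-\tau_{j+1}/\tau_j=O(\gamma_j\tau_j^4)$. Since $\tau_j\to0$, we have $\sum\gamma_j\tau_j^4=\infty$. Hence $\|G_m\|\le\tau_m$ infinitely often. At these indices, (3.2) gives $\min_i|u_m^i|\le C_0\tau_m+\tau_m^3/2$, which contradicts (3.4).

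**Step 2: the energy follows one branch.** Keep one function from each class of the equivalence relation $c_i-c_j=O(\tau^p)$. By Proposition 3.5, the remaining functions can be ordered so that $(c_{i+1}-c_i)/\tau^p\to+\infty$. By (3.2), there is $C_2$ such that every large good $n$ has a label $i(n)$ with

$$|u_n^{i(n)}|\le C_2\tau_n^p\quad\text{for both values of }\kappa.$$

Let $m<n$ be large consecutive good indices, and let $m\le l\le n$. In (3.3) between $m$ and $l$, only the summand $j=m$ can be negative, and its contribution is at least $-\tau_m^p$. With $C_3=C_1+C_2+1$, we get

$$u_l^{i(m)}\le C_3\tau_m^p-(\tau_m-\tau_l)\le C_3\tau_l^p,\tag{3.5}$$

where the last inequality holds once $C_3p\,\tau_m^{p-1}\le1$.

Taking $l=n$ gives $c_{i(n)}(\tau_n)-c_{i(m)}(\tau_n)\le(C_2+C_3)\tau_n^p$, and so $i(n)\le i(m)$. The labels are therefore eventually equal to a constant $i$. For $m<l\le n$, inequality (3.3) between $l$ and $n$ then gives

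$$u_l^i\ge u_n^i-C_1\tau_l^p\ge-C_3\tau_l^p.$$

Together with (3.5), this shows that $|u_l^i|\le C_3\tau_l^p$ for all large $l$ and both $\kappa$.

**Step 3: conclusion.** The two energies differ by $\tau_n\|G_n\|^2/(4L^2)$, and both follow the same branch. Consequently,

$$\|G_n\|=O(\tau_n^r),\qquad F_{\tau_n}(X_n)=c_i(\tau_n)+O(\tau_n^{2r+1}).\tag{3.6}$$

Claim 1 follows from (3.1), and claim 2 holds with $F_\infty=c_i(0^+)$. Claim 3 follows because the gap is continuous, $\mathcal X$ is compact and $\|X_{n+1}-X_n\|\to0$.

If $F$ is convex, then $F_\tau$ is $\tau$-strongly convex, so (3.6) gives $\|X_n-X^*_{\tau_n}\|=O(\tau_n^r)$. Let $X^*$ minimize $h$ over the solution set. The inequality $F_\tau(X_\tau^*)\le F_\tau(X^*)$ implies both $h(X_\tau^*)\le h(X^*)$ and $F(X_\tau^*)\le\min F+\tau H$. Hence $X^*$ is the only limit point of $X_\tau^*$ as $\tau\to0$. ∎

### 3.2. Avoidance of saddle points

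Let $\mathcal M(X^*)$ be the manifold of points of $\mathcal X$ whose blocks have the same ranks as those of $X^*$. A stationary point $X^*$ is a critical point of the restriction of $F$ to $\mathcal M(X^*)$. We call it *second-order stationary* if the Hessian of this restriction at $X^*$ is positive-semidefinite. Every local minimizer has this property.

**Theorem 3.6.** *Let $F$ be tame. Suppose that, for some $\sigma>0$,*

$$\mathbb E[\langle v,\xi_n\rangle^2\mid\mathcal F_n]\ge\sigma^2\|v\|^2\quad\text{for all }v\in\mathcal T\text{ and all }n.$$

*Take $\gamma_n=n^{-a}$ and $\tau_n=n^{-b}$ with $0<88b\le\min\{a,1-a\}$. Then, almost surely, every limit point of $(X_n)$ is second-order stationary.*

*Remark 3.3.* The optimizer can enforce the noise condition by adding to $\hat V_n$ an independent vector drawn uniformly from a sphere centered at $0$ in $\mathcal T$.

The idea is that Theorem 3.1 forces the scores to move very slowly, while negative curvature would amplify the noise. Define

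$$\mu_n=-\lambda_{\min}\big(J_n^{1/2}A_nJ_n^{1/2}\big)-\tau_n .$$

**Lemma 3.7.** *Under the hypotheses of Theorem 3.6, almost surely $\mu_m<\tau_m^2$ for all large $m$.*

*Proof.* Throughout, $m$ is large, $\tau=\tau_m$ and $\gamma=\gamma_m$. Both $\gamma$ and $m^{a-1}$ are at most $\tau^{88}$.

**Step 1: the scores move slowly.** Let $W_m$ be the set of $n\ge m$ with $\sum_{j=m}^{n-1}\gamma_j\le\tau^{-3}$. For $n\in W_m$ we have $n\le2m$, $\gamma_n\ge\gamma/2$ and $\tau-\tau_n\le2\tau^{86}$. Consider the event

$$\mathcal L_m=\{\|Y_n-Y_m\|\le\tau^{17}\text{ for all }n\in W_m\}.$$

Condition (H) holds with $r=21$, so the drift accumulated over $W_m$ is almost surely $O(\tau^{18})$. The squared step-sizes in the window sum to at most $\tau^{85}$. By Azuma's inequality, a union bound and Borel–Cantelli, the accumulated noise is eventually at most $\tau^{18}$. Thus, almost surely, $\mathcal L_m$ holds for all large $m$.

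Lévy's zero–one law, applied to each event $\bigcap_{m\ge l}\mathcal L_m$, now gives

$$\mathbb P(\mathcal L_m\mid\mathcal F_m)\to1\quad\text{almost surely}.\tag{3.7}$$

It remains to bound this probability away from $1$ on $\{\mu_m\ge\tau^2\}$. We condition on $\mathcal F_m$ and suppose that $\mu=\mu_m\in[\tau^2,L]$.

**Step 2: the linearized recursion.** Put

$$\pi_n=\prod_{j=m}^{n-1}(1+\gamma_j\mu),\qquad s=\sqrt{\gamma/\mu},\qquad\rho=\tau^{16}.$$

Let $N$ be the first index with $s\pi_N\ge\rho$. Then $s\pi_N\le2\rho$ and $2\le\pi_N\le m$. It follows that $\sum_{j=m}^{N-1}\gamma_j\le2\mu^{-1}\log m$, so $N\in W_m$. Telescoping the identity $\pi_j^{-2}-\pi_{j+1}^{-2}=\gamma_j\mu(2+\gamma_j\mu)\pi_{j+1}^{-2}$ gives

$$s^2/8\le\sum_{j=m}^{N-1}\gamma_j^2\pi_{j+1}^{-2}\le s^2/2.\tag{3.8}$$

Let $\mathcal A=A_mJ_m+\tau I$ and $\Phi_{j,n}=\prod_{l=j}^{n-1}(I-\gamma_l\mathcal A)$ for $m\le j\le n\le N$. We claim that

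$$\|\Phi_{j,n}\|\le C\tau^{-3}\pi_n/\pi_j.\tag{3.9}$$

To see this, write $q(x)=\prod_{l=j}^{n-1}(1-\gamma_l(\tau+x))=q(0)+x\tilde q(x)$ and $S=J_m^{1/2}A_mJ_m^{1/2}$. Then

$$\Phi_{j,n}=q(0)I+A_mJ_m^{1/2}\,\tilde q(S)\,J_m^{1/2}.$$

The interval $[-\mu-\tau,L]$ contains $0$ and the spectrum of $S$. On it, each factor of $q$ lies in $[0,1+\gamma_l\mu]$. Hence $|q'|$, and therefore $|\tilde q|$, is at most $\tau^{-3}\pi_n/\pi_j$ there. This proves (3.9).

Define $\Delta_n=-\sum_{j=m}^{n-1}\gamma_j\Phi_{j+1,n}\xi_j$. By (3.8), (3.9) and Azuma's inequality in each coordinate,

$$\|\Delta_n\|\le\tau^{-4}s\pi_n\quad\text{for all }m\le n\le N,\tag{3.10}$$

except with probability at most $Cm\exp(-\tau^{-2}/C)=o(1)$.

Since $J_mA_m$ is similar to $S$, there is a unit vector $v$ with $\mathcal A^*v=-\mu v$. The variable

$$\zeta=\langle v,\Delta_N\rangle=-\pi_N\sum_{j=m}^{N-1}\gamma_j\pi_{j+1}^{-1}\langle v,\xi_j\rangle$$

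has mean zero. By (3.8), its variance is at least $\sigma^2\rho^2/8$, and Azuma's inequality bounds its fourth moment by $C\rho^4$. Thus, for any $\mathcal F_m$-measurable $z$, the second moment of $z+\zeta$ is at least $z^2+\sigma^2\rho^2/8$ and its fourth moment is at most $C(z^4+\rho^4)$. The Paley–Zygmund inequality gives a deterministic $c>0$, independent of $m$ and $z$, such that

$$\mathbb P(|z+\zeta|\ge c\rho\mid\mathcal F_m)\ge c.\tag{3.11}$$

**Step 3: comparison with a noiseless run.** Set $\bar Y_m=Y_m$, $\bar Y_{n+1}=\bar Y_n-\gamma_nG_{\tau_n}(\bar Y_n)$ and $\delta_n=Y_n-\bar Y_n$. Then

$$\delta_n-\Delta_n=-\sum_{j=m}^{n-1}\gamma_j\Phi_{j+1,n}e_j,\qquad e_j=G_{\tau_j}(Y_j)-G_{\tau_j}(\bar Y_j)-\mathcal A\delta_j .$$

Suppose that $\mathcal L_m$ and (3.10) hold. We prove by induction that $\|\delta_n-\Delta_n\|\le\tau s\pi_n$ for $m\le n\le N$.

If this holds for all $j<n$, then $\|\delta_j\|\le2\tau^{-4}s\pi_j\le4\tau^{12}$. So $Y_j$ and $\bar Y_j$ are within $5\tau^{12}$ of $Y_m$. The Jacobian of $V\circ Q$ is globally Lipschitz and $\tau-\tau_j\le2\tau^{86}$. Hence

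$$\|e_j\|\le C\tau^{12}\|\delta_j\|\le C\tau^8s\pi_j .$$

By (3.9), $\|\delta_n-\Delta_n\|\le C\tau^2s\pi_n\le\tau s\pi_n$, which completes the induction.

Take $z=\langle v,\bar Y_N-Y_m\rangle$, which is $\mathcal F_m$-measurable. On the same event,

$$|z+\zeta|\le\|Y_N-Y_m\|+\|\delta_N-\Delta_N\|\le3\tau\rho<c\rho .$$

By (3.11), $\mathbb P(\mathcal L_m\mid\mathcal F_m)\le1-c/2$ on $\{\mu_m\ge\tau_m^2\}$. The lemma follows from (3.7). ∎

*Proof of Theorem 3.6.* Put $\theta_n=\tau_n+\tau_n^2$. By Lemma 3.7 and Theorem 3.1, almost surely

$$\nabla^2F_{\theta_n}(X_n)\succeq0\ \text{ eventually},\qquad\nabla F_{\theta_n}(X_n)=G_n+\tau_n^2Y_n\to0.\tag{3.12}$$

Let $X_n\to X^*$ along a subsequence, so that $X^*$ is stationary. We work block by block. Every tangent vector to $\mathcal M(X^*)$ at $X^*$ is the initial velocity of a curve

$$X(t)=e^{t\Omega}(X^*+tD)e^{-t\Omega},$$

with $\Omega$ skew-Hermitian and $D\in\mathcal T$ supported on the range of $X^*$.

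Let $\Pi_n$ be the spectral projector of $X_n$ onto its $\operatorname{rank}X^*$ largest eigenvalues. Then

$$D_n=\Pi_nD\Pi_n-\frac{\operatorname{tr}(\Pi_nD)}{\operatorname{tr}\Pi_n}\,\Pi_n\longrightarrow D.$$

Set $X_n(t)=e^{t\Omega}(X_n+tD_n)e^{-t\Omega}$. The chain rule and (3.12) give

$$\liminf_n\,(F_{\theta_n}\circ X_n)''(0)\ge0 .$$

Now $h(X_n(t))=h(X_n+tD_n)$. The perturbation $D_n$ acts only on a spectral subspace where $X_n$ is uniformly positive-definite, so $(h\circ X_n)''(0)$ is bounded. Since $\theta_n\to0$, we conclude that $(F\circ X)''(0)\ge0$. ∎

### 3.3. General smooth objectives

Without convexity or tameness, an averaged guarantee remains. Run $N$ steps with $\gamma_n=N^{-1/2}$ and $\tau_n=N^{-1/8}$. Taking expectations in Lemma 3.3 gives $N^{-1}\sum_{n\le N}\mathbb E\|G_n\|^2=O(N^{-1/4})$. By (3.1), the average expected gap is $O(N^{-1/8})$. The last-iterate conclusion, however, fails for every vanishing schedule.

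**Proposition 3.8.** *Let $\gamma_n,\tau_n\to0$ and $\sum\gamma_n=\infty$. There is a $C^\infty$ objective, with $K=3$ and $M_k=2$, for which (DXL) with exact gradients and $Y_1=0$ satisfies $\limsup_n\operatorname{Gap}(X_n)\ge1/2$.*

*Proof.* For each block, take the difference of its two diagonal entries, and call these numbers $w,x,z\in[-1,1]$. If $F$ depends only on them, each score has the form $\operatorname{diag}(y,-y)$. The recursion becomes

$$w=\tanh y_w,\qquad y_w^+=(1-\gamma_n\tau_n)y_w-\gamma_n\partial_wF,$$

and likewise for $x$ and $z$. The *duration* of a set of stages is the sum of its step-sizes. We use $w$ as a timer that repeatedly sends $x$ through a region where $z$ has no time to react.

**The objective.** Split $(-1/2,1/4)$, from right to left, into nondegenerate intervals $P_0,D_1,P_1,D_2,\dots$, with $P_j$ open, $D_j$ closed and $P_0=(-1/4,1/4)$. Let

$$F=\phi(w)+\psi(w)x+(1+z)g(x),\qquad\phi'=\sum_{j\ge1}\beta_j+\sum_{j\ge0}\varepsilon_j\alpha_j ,$$

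with smooth ingredients as follows:

- $|g|\le1$, $g=1$ outside $(1/4,3/4)$, and $g(1/2)=-1$.
- $\psi=(-1)^j\eta_j$ on $P_j$, with $\eta_j>0$, and $\psi=0$ for $w\le-1/2$.
- $\beta_j\ge0$ exceeds $|\psi'|$ on $D_j$, and is supported in $D_j$ together with the adjacent thirds of $P_{j-1}$ and $P_j$.
- $\alpha_j$ takes values in $[0,1]$ and is positive exactly on $P_j$.

If $\eta_j$ decreases fast enough, $\psi$ and $\sum\beta_j$ can be chosen $C^\infty$. Fix them. Then $F$ is $C^\infty$, with a uniformly bounded gradient, provided each $\varepsilon_j>0$ is below a suitable threshold. We choose the $\varepsilon_j$ inductively.

**The timer.** For $w\le0$ we have $\partial_wF\ge0$, with a positive lower bound on each compact subinterval of $(-1/2,0]$. So $w\le0$ at all stages, and $w$ eventually passes below every level in $(-1/2,0)$. Let $n_j$ be the first stage with $w\le\max D_j$ and $n_j'$ the first with $w<\min D_j$. Put $n_0'=1$.

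Near $D_j$, the lower bound on $\partial_wF$ does not depend on the $\varepsilon_i$. Hence there are $N_j$ and $T_j$, independent of the $\varepsilon_i$, such that $n_j\ge N_j$ implies the following.

- The interval $[n_j,n_j')$ has duration at most $T_j$.
- We have $w\in P_j$ throughout $[n_j',n_{j+1})$.
- The stage $n_{j+1}$ tends to infinity as $\varepsilon_j\to0$. Indeed, steps are too short to jump over the middle third of $P_j$, where $y_w$ decreases by at most $\varepsilon_j\gamma_n$ per stage.

The last two statements also hold for $j=0$. The trajectory up to $n_j'$ does not depend on $\varepsilon_j,\varepsilon_{j+1},\dots$. From then until $n_{j+1}$, the pair $(x,z)$ follows the recursion with $\psi$ frozen at $(-1)^j\eta_j$. We can thus make this frozen phase as long as we wish.

**The crossings.** Put $T_j'=T_j+2/\eta_j+1$. Choose $R_j$ so that $y_z\le-R_j+2T_j'$ implies

$$z\le0,\qquad(1+z)\max|g'|\le\eta_j/4.\tag{3.13}$$

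Enlarge $N_j$ so that $\tau_{N_j}\le\min\{1/R_j,\eta_j/8\}$ and all later score increments are smaller than $1$. We maintain this hypothesis at stage $n_j$: $n_j\ge N_j$, $y_z\le-R_j$, and $x\le1/4$ for odd $j$, while $x\ge3/4$ for even $j$.

In the initial frozen phase, $x\le0$ and $y_z\to-\infty$. A small $\varepsilon_0$ therefore gives the hypothesis for $j=1$.

Assume it for $j$, and continue the frozen phase after $n_j'$ indefinitely. In that phase, as long as (3.13) holds and $|y_x|\le2$, the score $y_x$ moves in the direction $(-1)^{j+1}$ by at least $\gamma_n\eta_j/2$. So, until (3.13) first fails, the stages from $n_j$ onward with $x\in(1/4,3/4)$ have total duration at most $T_j'$.

At these stages $y_z$ increases by at most $2\gamma_n$, since $\tau_n|y_z|\le1$. At all other stages, $y_z^+\le\max\{y_z,-1/\tau_n\}$. Thus $y_z\le-R_j+2T_j'$, and (3.13) never fails.

It follows that $x$ crosses $(1/4,3/4)$ and eventually stays on the other side, after which $y_z\to-\infty$. A small enough $\varepsilon_j$ gives the hypothesis for $j+1$.

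Every sufficiently late crossing contains a stage with $g(x)\le-1/2$ and $z\le0$. At that stage, $\operatorname{Gap}\ge g(x)(z-1)\ge1/2$. ∎

## 4. Applications to Wireless Networks and Games

The multiple access channel studied in [12] has a convex potential. With several receivers, convexity is generally lost [20]. Let $\mathbf H_{k\ell}$ be the channel from transmitter $\ell$ to receiver $k$, with transmit powers absorbed into it. The negative ergodic sum rate is

$$F(X)=-\sum_k\mathbb E\Big[\log\det\Big(I+\sum_\ell\mathbf H_{k\ell}X^{(\ell)}\mathbf H_{k\ell}^\dagger\Big)-\log\det\Big(I+\sum_{\ell\ne k}\mathbf H_{k\ell}X^{(\ell)}\mathbf H_{k\ell}^\dagger\Big)\Big].$$

For bounded channels, the integrand has a uniformly bounded holomorphic extension to a fixed complex neighborhood of $\mathcal X$. So $F$ is analytic, hence tame, whatever the channel law. Suppose the channels are drawn independently from this law at each stage, and each transmitter receives its block of the sampled sum-rate gradient. Then Assumption 1 holds, and Theorem 3.1 gives almost sure convergence to the stationary set of the sum rate.

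Multilinear potentials are also tame. For them, $\operatorname{Gap}(X)$ is the sum of the players' largest gains from unilateral deviations. Theorem 3.1 therefore shows that, almost surely, the current profile is an $O(\tau_n)$-Nash equilibrium. This covers potential games over density matrices and, with diagonal scores and feedback, all finite potential games.

## 5. Conclusions

With a slowly vanishing discount, exponential learning solves convex stochastic semidefinite programs exactly and reaches the stationary set of tame nonconvex ones. The schedule does not depend on the objective, and nondegenerate noise excludes strict saddle points at every rank when the discount vanishes slowly enough.

Two questions remain open. In the nonconvex case, we have not proved convergence to a single point when stationary points are not isolated. Also, although the bound $O(\tau_n)$ is sharp for each admissible schedule, we do not claim that the exponents in (H) or the constant $88$ in Theorem 3.6 are optimal.
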